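# WHEN DOES MORE TIME VARIATION MEAN MORE RISK? A FINITE-SAMPLE ORDERING FOR GAUSSIAN MINIMUM VARIANCE PORTFOLIOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A minimum variance portfolio built from the realized covariance of intraday returns is expected to deteriorate when volatility varies more over the day. We ask what "more" must mean for this to be true. The data are $N$ independent centered Gaussian returns on $M$ assets, whose covariance matrices are scalar multiples of one matrix. We first show that majorization of the multipliers, and hence their variance, can misrank two days by an arbitrarily large factor. We then prove that if every ratio of consecutive ordered multipliers increases (the star order), the out-of-sample variance increases in distribution. This holds for all finite $M$ and $N$, every positive definite covariance, and every closed convex set of fully invested portfolios, assumed bounded if $N<M$. It covers long-only and gross exposure constraints, as well as linear shrinkage indexed by the norm of the portfolio. Conversely, the star order is necessary if the comparison is to hold for every number of assets and every common positive power of the multipliers.

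## 1. INTRODUCTION

The global minimum variance portfolio (GMVP) of Markowitz's theory [1] requires only a covariance estimate. With high frequency data, the usual choice is the realized covariance (RCV). Intraday volatility is not constant, so RCV is a sample covariance with unequal weights. Zheng and Li [2] showed that these weights change its spectrum in high dimension, and introduced the time variation adjusted estimator TVARCV. Yu, Rubio and McKay [3] combined TVARCV with shrinkage for asset allocation. They motivated it by simulating three two-level volatility profiles, and concluded that stronger time variation amplifies the estimation error. We have not found a proof of this principle, or a statement of which profiles it can compare.

Most related theory is asymptotic. El Karoui [4, 5] derived the limiting in-sample and realized risks for elliptical returns under linear equality constraints. He showed that the Gaussian case, which corresponds to constant volatility, has the least risk underestimation. Deterministic equivalents for weighted and robust shrinkage portfolios are given in [6, 7]. Fonseca [8] bounds the excess risk of the GMVP in terms of the covariance error. These works do not order the finite-sample risk distributions of two nonconstant profiles.

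The closest finite-sample work we know is that of Bryan, Zhou and Li [9]. For a fixed design, they determine which weights improve on ordinary least squares under heteroscedasticity. Their sufficient "growth-restricted monotonicity" condition is the star order in another form. Their conclusions concern the determinant and trace of the covariance of an unconstrained linear estimator. Portfolios in practice carry inequality constraints [10, 11], which make the estimator nonlinear in the response.

We work with Gaussian returns and a common scalar volatility. With only the budget constraint and $N\ge M$, we show that a fractional moment of the excess risk is determined, up to constants depending on $N$, by a single ratio of ordered variances (Theorem 1). This rules out majorization as a criterion. Our main result is that the star order ranks the whole distribution of the realized risk under any closed convex constraint, bounded if $N<M$ (Theorem 2). No larger relation does so while remaining stable under squaring the profiles (Theorem 3).

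The proof conditions on the fitted portfolio and its in-sample returns. The change of variables is of Kac–Rice type, as used for minimum contrast estimators in [12] and face by face in [13]. Conditioning a Gaussian design on the fit also appears in [14]. The new step is a sign identity: a star-ordered change of profile gives the portfolio a nonnegative conditional drift in risk on every face of the constraint set.

## 2. MODEL AND PROBLEM FORMULATION

As in [3], the returns are $y_k=w_k^{1/2}\Sigma^{1/2}z_k$, $k=1,\dots,N$, with $\Sigma\in\mathbb R^{M\times M}$ positive definite. We call the deterministic positive vector $w$ the *profile*, and write $W=\operatorname{diag}(w)$. Let $Z\in\mathbb R^{N\times M}$ have rows $z_k^T$, and let $\mathcal V$ be the set of admissible portfolios. Unless stated otherwise, we assume:

**(A1)** The $z_k$ are independent $\mathcal N(0,I_M)$ vectors.

**(A2)** $\mathcal V$ is a nonempty closed convex subset of $\{v:\mathbf 1^Tv=1\}$, and is bounded if $N<M$.

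The RCV estimator, its portfolio and the realized risk are
$$
\hat\Sigma_w=\sum_{k=1}^N y_ky_k^T,\qquad \hat v(w)\in\arg\min_{v\in\mathcal V}v^T\hat\Sigma_wv,\qquad R(w)=\hat v(w)^T\Sigma\,\hat v(w).
$$
If there are several minimizers, we take the one of least Euclidean norm. The *budget-only case* is $\mathcal V=\{v:\mathbf 1^Tv=1\}$ with $2\le M\le N$. Its minimum variance bound is $R_*=1/(\mathbf 1^T\Sigma^{-1}\mathbf 1)$.

Rescaling $w$ does not change $\hat v(w)$, so the normalization $\sum_k w_k=1$ of [3] may be imposed or dropped. Permuting $w$ does not change the law of $R(w)$. We therefore **sort every profile** so that $w_1\ge\dots\ge w_N$. The problem is to decide when
$$
R(w)\le_{\rm st}R(w'),\quad\text{that is,}\quad P(R(w)>\tau)\le P(R(w')>\tau)\ \text{ for all }\tau .
$$

We use the regression form of the GMVP [15]. Put $q=\Sigma^{1/2}v$ and $K=\Sigma^{1/2}\mathcal V$. We then minimize $\|W^{1/2}Zq\|^2$ over $K$, and the risk is $\|q\|^2$.

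Consider a $p$-dimensional affine subspace that does not contain the origin. Let $c$ be its point nearest to the origin, and let the columns of $Q$ be an orthonormal basis of its directions. Complete $[Q,\ c/\|c\|,\ Q']$ to an orthogonal matrix. Then
$$
X=-ZQ,\qquad \epsilon=Zc/\|c\|,\qquad Z'=ZQ' \tag{1}
$$
are independent and standard Gaussian. The point $q=c+\|c\|Qb$ satisfies
$$
Zq=\|c\|(\epsilon-Xb),\qquad \|q\|^2=\|c\|^2(1+\|b\|^2). \tag{2}
$$
If $p\le N-1$, the minimizer on the subspace has coefficient and residual
$$
b=(X^TWX)^{-1}X^TW\epsilon,\qquad r=\epsilon-Xb\ne0 \tag{3}
$$
almost surely. In the budget-only case, $p=M-1$ and $R(w)/R_*-1=\|b\|^2$.

## 3. RCV RISK AND THE USUAL MEASURES OF TIME VARIATION

Time variation is commonly measured by the variance of the normalized profile, or by the effective sample size $1/\sum_k w_k^2$. Such measures are monotone under majorization [16]. This order suits the *in-sample* variance: $E\min_{v\in\mathcal V} v^T\hat\Sigma_wv$ is concave and symmetric in $w$, so it decreases under majorization. The realized risk depends on a different feature of the profile.

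**Theorem 1.** *(One Ratio Governs the Budget-Only Risk) Under (A1), in the budget-only case, there is a finite constant $\kappa_N$, depending only on $N$, such that for every profile*
$$
\kappa_N^{-1}\Big(\frac{w_{M-1}}{w_M}\Big)^{1/4}\le E\Big[\Big(\frac{R(w)}{R_*}-1\Big)^{3/4}\Big]\le\kappa_N\Big(\frac{w_{M-1}}{w_M}\Big)^{1/4}. \tag{4}
$$

*Proof.* Let $p=M-1$. The law of $b$ is rotation invariant, so $E\|b\|^{3/2}$ is a constant multiple of $E|b_1|^{3/2}$. Write $X=[x,Y]$, where $Y$ has $p-1$ columns. Then
$$
b_1=\frac{x^TB\epsilon}{x^TBx},\qquad B=W-WY(Y^TWY)^{-1}Y^TW .
$$
Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of the positive semidefinite matrix $B$. Since $W-B$ has rank $p-1$, interlacing gives $\nu_1\ge w_p$ and $\nu_2\ge w_{p+1}$.

For upper bounds, let $Y_0$ and $x_0$ consist of the first $p-1$ rows of $Y$ and $x$. Define $Jx=x-YY_0^{-1}x_0$, with $J=I$ if $p=1$. The first $p-1$ entries of $Jx$ vanish, and $x^TBx=\min_s\|W^{1/2}(x-Ys)\|^2$. Hence $x^TBx\le w_p\|Jx\|^2$ for all $x$, and $x^TBx\le w_{p+1}\|Jx\|^2$ on the hyperplane $(Jx)_p=0$. The Courant–Fischer theorem gives $\nu_1\le\|J\|^2w_p$ and $\nu_2\le\|J\|^2w_{p+1}$. Therefore
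$$
\|J\|^{-2}\frac{w_p}{w_{p+1}}\le\frac{\nu_1}{\nu_2}\le\|J\|^2\frac{w_p}{w_{p+1}}. \tag{5}
$$
The matrix $J$ does not depend on $w$. By Cramer's rule its nonconstant entries are standard Cauchy variables, so $E\|J\|^{1/2}<\infty$.

Given $(x,Y)$, the coefficient $b_1$ is centered Gaussian with variance $\sigma^2=x^TB^2x/(x^TBx)^2$. Fix $Y$, rescale $B$ so that $\nu_1=1$ and $\nu_2=h^2\le1$, and express $x$ in an eigenbasis of $B$. Then
$$
\sigma^2\le\frac1{x^TBx}\le\frac1{x_1^2+h^2x_2^2}.
$$
Bounding the density of $x_1$ by $1$ gives
$$
E[\sigma^{3/2}\mid Y]\le h^{-1/2}\,E|x_2|^{-1/2}\int_{\mathbb R}(1+s^2)^{-3/4}ds .
$$
On the event $\{h\le|x_1|\le2h,\ \sum_{j\ge2}x_j^2\le1\}$ we have $\sigma\ge|x_1|/(x_1^2+h^2)\ge1/(5h)$. This event has probability at least $h$ times a positive constant depending on $N$.

Thus $E[\sigma^{3/2}\mid Y]$ lies between two constant multiples of $h^{-1/2}=(\nu_1/\nu_2)^{1/4}$. Averaging over $Y$ and using (5) proves (4). ∎

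**Corollary 1.** *Under (A1), in the budget-only case with $3\le M\le N$, there are normalized profiles such that $w'$ majorizes $w$, yet the moment in (4) is larger for $w$ than for $w'$ by any prescribed factor.*

*Proof.* Take
$$
w\propto(\underbrace{L,\dots,L}_{M-1},1,\dots,1),\qquad w'=(1-(N-1)\eta,\ \eta,\dots,\eta),\qquad \eta=w_N. \tag{6}
$$
Every tail sum of $w'$ is at most the corresponding tail sum of $w$, so $w'$ majorizes $w$. However, $w_{M-1}/w_M=L$ and $w'_{M-1}/w'_M=1$. Let $L\to\infty$ in (4). ∎

## 4. STOCHASTIC ORDERING OF THE REALIZED RISK

### 4.1. The star order and the drift of the fitted portfolio

Theorem 1 suggests comparing profiles ratio by ratio. We write $w\preceq w'$ if
$$
\frac{w_k}{w_{k+1}}\le\frac{w'_k}{w'_{k+1}},\qquad k=1,\dots,N-1. \tag{7}
$$
This is the classical star order applied to the empirical distributions of the profiles; see [16]. Equivalently, $d_k=\log(w'_k/w_k)$ is nonincreasing in $k$. With $D=\operatorname{diag}(d)$, the path $W(t)=We^{tD}$, $0\le t\le1$, joins the two profiles and stays sorted.

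The next two lemmas describe how the regression (3) moves along this path. In both, $w$ is positive, and $w$ and $d$ are nonincreasing. For $r\ne0$, we set
$$
n=Wr,\qquad H=n^\perp,\qquad C=\Pi W|_H,
$$
where $\Pi$ is the orthogonal projector onto $H$. The operator $C$ is symmetric and positive definite on $H$. Let $\xi_1,\dots,\xi_{N-1}$ be an orthonormal eigenbasis of $C$.

**Lemma 1.** *For every $i$,*
$$
s_i:=-(\xi_i^Tr)(\xi_i^TDn)\ge0 .
$$
*If $w$ and $d$ are nonconstant and $r$ has no zero entry, then some $s_i$ is positive.*

*Proof.* Drop the index $i$. There are $\mu>0$ and $\theta\in\mathbb R$ such that $W\xi=\mu\xi+\theta n$. Multiplying by $r^T$ and using $r^TW\xi=n^T\xi=0$ gives
$$
-\xi^Tr=\theta\,\frac{r^TWr}{\mu}. \tag{8}
$$
Since $w$ and $d$ are both nonincreasing, there is a number $d_*$ with $(d_k-d_*)(w_k-\mu)\ge0$ for all $k$. Using $\xi^Tn=0$ and $\theta n_k=(w_k-\mu)\xi_k$, we obtain
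$$
\theta\,\xi^TDn=\sum_k(d_k-d_*)\,\xi_k\,\theta n_k=\sum_k(d_k-d_*)(w_k-\mu)\,\xi_k^2\ge0. \tag{9}
$$
Equations (8) and (9) give $s_i\ge0$.

For strictness, note that $\theta_i=\xi_i^TWn/\|n\|^2$. With $\pi_k=n_k^2/\|n\|^2$,
$$
\sum_i\theta_i\,\xi_i^TDn=\frac{n^TW\Pi Dn}{\|n\|^2}=\sum_{j<k}\pi_j\pi_k(w_j-w_k)(d_j-d_k).
$$
Under the additional hypotheses, the term $(j,k)=(1,N)$ is positive. ∎

Differentiating the normal equations $X^TW(t)(\epsilon-Xb)=0$ gives the velocity
$$
\dot b=(X^TWX)^{-1}X^TWDr. \tag{10}
$$

**Lemma 2.** *(Outward Conditional Drift) Let $1\le p\le N-1$, and let $X\in\mathbb R^{N\times p}$ and $\epsilon\in\mathbb R^N$ be independent and standard Gaussian. Define $b,r,\dot b$ by (3) and (10). Then $\dot b$ is integrable, and almost surely*
$$
b^TE[\dot b\mid b,r]\ge0 .
$$
*The inequality is almost surely strict if $w$ and $d$ are nonconstant.*

*Proof. Integrability.* Since $\|W^{1/2}r\|\le\|W^{1/2}\epsilon\|$,
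$$
\|\dot b\|\le\Big(\frac{w_1}{w_N}\Big)^{1/2}\|D\|\,\|\epsilon\|\sum_{j=1}^p\big[(X^TX)^{-1}\big]_{jj}^{1/2}. \tag{11}
$$
Each summand is the reciprocal of a chi variable with $N-p+1\ge2$ degrees of freedom. It has finite mean and is independent of $\epsilon$.

*Conditional law.* We claim that for Borel $f\ge0$,
$$
\iint f\,dX\,d\epsilon=\int_{\mathbb R^p}db\int_{\mathbb R^N\setminus\{0\}}\frac{dr}{\|Wr\|^{p}}\int_{H^p}f(X,Xb+r)\det(X^TWX)\,dX. \tag{12}
$$
Here $H^p$ is the space of matrices whose $p$ columns lie in $H=(Wr)^\perp$. Neither side gives mass to the set where $[X,\epsilon]$ has rank below $p+1$. It therefore suffices to take $f$ continuous, with compact support in the complement of that set.

Let $\psi_\eta$ be a probability density on $\mathbb R^p$ supported in the ball of radius $\eta\le1$. Insert on the left of (12) the factor
$$
1=\int\det(X^TWX)\,\psi_\eta\big(X^TW(\epsilon-Xb)\big)\,db,
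$$
and substitute $\epsilon=Xb+r$. Next write $X=X_0+ns^T/\|n\|^2$, with $X_0\in H^p$ and $s\in\mathbb R^p$. Then $X^TWr=s$ and $dX=\|n\|^{-p}dX_0\,ds$. On the support of the integrand, all variables stay in a fixed compact set and $r$ is bounded away from zero. Letting $\eta\to0$ proves (12).

On the right of (12), $b$ and $r$ are exactly the coefficient and residual (3) of the data $(X,Xb+r)$. Hence $(b,r)$ has an almost everywhere positive density. Given $(b,r)$, the matrix $X$ has a density on $H^p$ proportional to
$$
\det(X^TWX)\exp\Big(-\tfrac12\|X\|_F^2-\tfrac12\|Xb+\Pi r\|^2\Big). \tag{13}
$$

*The drift.* Fix $(b,r)$ with $b\ne0$. Rotate the coordinates of $\mathbb R^p$ so that $b=\beta e_1$ with $\beta>0$, and write $X=[x,Y]$. Let $E_0$ denote expectation under the Gaussian law obtained by deleting the determinant from (13). Under this law, $x$ and $Y$ are independent, the columns of $Y$ are standard Gaussian in $H$, and
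$$
E_0x=-\frac{\beta}{1+\beta^2}\,\Pi r. \tag{14}
$$

On $H^p$ we have $X^TWX=X^TCX$ and $X^TWDr=X^T\Pi Dn$. Set
$$
G=I_H-CY(Y^TCY)^{-1}Y^T .
$$
If $p=1$, we take $G=I_H$ and the empty determinant to be $1$. Block inversion gives
$$
\det(X^TCX)=\det(Y^TCY)\;x^TGCx,\qquad \dot b_1=\frac{x^TG\,\Pi Dn}{x^TGCx}.
$$
The determinant in (13) thus cancels the denominator of the velocity:
$$
\det(X^TWX)\,\dot b_1=x^T\big[\det(Y^TCY)\,G\big]\Pi Dn. \tag{15}
$$
This expression is linear in $x$ and polynomial in $Y$.

Let $T=E_0[\det(Y^TCY)\,G]$. The reflection of $H$ that changes the sign of $\xi_i$ commutes with $C$ and preserves the law of $Y$. It therefore commutes with $T$, so $T$ is diagonal in the basis $(\xi_i)$. Moreover,
$$
\xi_i^TG\xi_i=1-\xi_i^TP\xi_i,
$$
where $P$ is the orthogonal projector onto the column space of $C^{1/2}Y$. That space has dimension $p-1<\dim H$, and almost surely it does not contain $\xi_i$. All diagonal entries $T_i$ of $T$ are therefore positive.

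Combining (13)–(15) yields
$$
b^TE[\dot b\mid b,r]=\frac{\beta^2}{(1+\beta^2)\,E_0\det(X^TWX)}\sum_{i=1}^{N-1}T_i\,s_i. \tag{16}
$$
Lemma 1 completes the proof, since almost surely $b\neq0$ and $r$ has no zero entry. ∎

### 4.2. Monotonicity under convex constraints

Lemma 2 conditions on the residual as well as the coefficient. This is what allows inequality constraints: together with independent noise, these two quantities determine whether a face is optimal.

**Theorem 2.** *(Star Order Monotonicity) Under (A1) and (A2), for all $M$, $N$ and positive definite $\Sigma$,*
$$
w\preceq w'\quad\Longrightarrow\quad R(w)\le_{\rm st}R(w').
$$
*In the budget-only case, the two laws are then different unless $w'$ is proportional to $w$.*

*Proof.* Use the same $Z$ for both profiles. It suffices to show that
$$
\Delta:=\phi(R(w'))-\phi(R(w))
$$
has nonnegative mean whenever $\phi$ is nondecreasing and $C^1$, with $\phi'$ compactly supported.

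Let $\mathcal E=\{K\cap\ker Z\ne\emptyset\}$. On this event the set of minimizers is $K\cap\ker Z$ for every profile, so $\Delta=0$.

*Step 1: $K$ is a polytope.* By (A2), the affine hull of a nonempty face $F$ does not contain the origin, so (1) applies to it. Discard a null set so that, for every face, $[X,\epsilon]$ has full column rank if $\dim F\le N-1$, and $X$ has rank $N$ otherwise.

For $\dim F\le N-1$, let $b_F(t)$ and $r_F(t)$ be given by (3) with weights $W(t)$. Let $q_F(t)$ be the corresponding minimizer on the affine hull of $F$. These functions are real analytic in $t$. At a vertex, $q_F=c$ and $r_F=\epsilon$.

Off $\mathcal E$, the minimum over $K$ is positive. A minimizer lies in the relative interior $\operatorname{ri}F$ of one face. By convexity, it also minimizes over the affine hull of $F$. This forces $\dim F\le N-1$, since otherwise the minimum would be zero. The minimizer therefore equals $q_F(t)$.

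The set of minimizers is thus finite and convex, so it is a single point $q(t)$. By compactness, $q(t)$ is continuous. For each $t$, the first-order optimality condition shows that $\mathcal E^c$ is partitioned by the events
$$
A_F(t)=\Big\{q_F(t)\in\operatorname{ri}F,\ \ \big\langle Z^TW(t)r_F(t),\,q-q_F(t)\big\rangle\ge0\ \text{ for all }q\in K\Big\},
$$
where $\dim F\le N-1$.

Two of the analytic curves $q_F$ either coincide or meet at finitely many $t\in[0,1]$. Between consecutive meeting times, the continuous curve $q$ follows just one of them. By (2),
$$
\Delta=\sum_{1\le\dim F\le N-1}\int_0^1 1_{A_F(t)}\;\phi'\big(\|c_F\|^2(1+\|b_F\|^2)\big)\;2\|c_F\|^2\,b_F^T\dot b_F\;dt. \tag{17}
$$
On $\mathcal E$, both sides vanish.

In the basis $[Q,\ c/\|c\|,\ Q']$ attached to $F$, the vector $Z^TW(t)r_F$ has coordinates
$$
\big(0,\ \ r_F^TW(t)r_F,\ \ Z'^TW(t)r_F\big),
$$
by the normal equations. Hence $A_F(t)$ is determined by $(b_F(t),r_F(t),Z')$. Since $Z'$ is independent of $(X,\epsilon)$, Lemma 2 shows that each integrand in (17) has nonnegative mean.

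The factor $\phi'$ restricts $b_F$ to a bounded set, and (11) gives an integrable bound on $\dot b_F$ uniformly in $t$. Fubini's theorem gives $E\Delta\ge0$.

*Step 2: $K$ is compact.* We first show that, for a fixed profile, the minimizer is almost surely unique off $\mathcal E$. The function
$$
m(Z)=\min_{q\in K}\|W^{1/2}Zq\|^2
$$
is locally Lipschitz, and so is differentiable almost everywhere. For any minimizer $q$ at a point of differentiability, the smooth function $\tilde Z\mapsto\|W^{1/2}\tilde Zq\|^2$ touches $m$ from above. Hence $\nabla m(Z)=2WZq\,q^T$. Strict convexity makes $Zq$ the same for all minimizers, and it is nonzero off $\mathcal E$. The gradient therefore determines $q$.

Choose polytopes $K_j\downarrow K$ inside the hyperplane $\{q:\mathbf 1^T\Sigma^{-1/2}q=1\}$, and let $\Delta_j$ be the corresponding differences. Every limit point of minimizers over $K_j$ is a minimizer over $K$. By uniqueness, $\Delta_j\to\Delta$ almost surely off $\mathcal E$. On $\mathcal E$, each $K_j$ meets $\ker Z$, so $\Delta_j=\Delta=0$. Bounded convergence gives $E\Delta\ge0$.

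*Step 3: $K$ is unbounded.* Now $N\ge M$, and each of the two minimizers almost surely exists and is unique. Each coincides with the minimizer over $K\cap\{\|q\|\le j\}$ for all large $j$. Step 2 and bounded convergence apply.

Finally, in the budget-only case, (17) holds with the single term $F=K$ and without the indicator. If $w'$ is not proportional to $w$, then $d$ is nonconstant, and so is the diagonal of $W(t)$ for $t>0$. The strict part of Lemma 2 gives $E\Delta>0$ for any $\phi$ that is nonconstant on $(R_*,\infty)$. ∎

By conditioning, the ordering also holds for random profiles that are independent of $Z$ and satisfy $w\preceq w'$ almost surely after sorting.

### 4.3. Necessity of the star order

Time variation may be recorded through volatilities or through variances. The star order gives the same verdict for both, because (7) is invariant under positive powers. Together with monotonicity of the risk, this property characterizes it. Write $w^\gamma=(w_1^\gamma,\dots,w_N^\gamma)$.

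**Theorem 3.** *(Characterization) Assume (A1) and $N\ge2$. The following are equivalent.*

1. *$w\preceq w'$.*
2. *$R(w^\gamma)\le_{\rm st}R(w'^\gamma)$ for every $\gamma>0$, every $M$, every $\Sigma$ and every $\mathcal V$ satisfying (A2).*
3. *$R(w^\gamma)\le_{\rm st}R(w'^\gamma)$ for $\gamma=1,2,4,8,\dots$, in the budget-only case with $\Sigma=I_M$, for every $2\le M\le N$.*

*In particular, consider any relation between profiles that guarantees larger risk in all budget-only cases and is preserved when both profiles are squared. That relation is contained in the star order.*

*Proof.* Theorem 2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Under statement 3, Theorem 1 with $M=k+1$ gives
$$
\Big(\frac{w_k}{w_{k+1}}\Big)^{\gamma/4}\le\kappa_N^2\Big(\frac{w'_k}{w'_{k+1}}\Big)^{\gamma/4}.
$$
Letting $\gamma\to\infty$ proves (7). The last assertion follows by repeated squaring. ∎

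The powers are part of the statement. We do not claim that (7) is necessary for a comparison at $\gamma=1$ alone.

### 4.4. Shrinkage and the TVARCV estimator

Let $v_\rho$ be the GMVP of the shrinkage estimator $(1-\rho)\hat\Sigma_w+\rho I_M$. For $\delta>1/M$, define
$$
\mathcal V_\delta=\{v:\mathbf 1^Tv=1,\ \|v\|^2\le\delta\}.
$$
By Lagrange duality, the RCV portfolio on $\mathcal V_\delta$ is $v_\rho$ for some $\rho\in(0,1)$, or its limit as $\rho\downarrow0$ [11]. Thus $\delta$ indexes the usual shrinkage path by the norm of the portfolio. Denote the resulting risk by $R_\delta(w)$.

The TVARCV estimator is a scalar multiple of $\sum_k y_ky_k^T/\|y_k\|^2$. Let $R_{\rm TV}$ be the risk of its minimum variance portfolio on $\mathcal V$.

**Corollary 2.** *Assume (A1) and $w\preceq w'$.*

*(a) For all $M$, $N$ and $\delta>1/M$, we have $R_\delta(w)\le_{\rm st}R_\delta(w')$. In particular, $\inf_\delta ER_\delta(w)\le\inf_\delta ER_\delta(w')$.*

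*(b) Under (A2), the advantage of TVARCV over RCV, measured by $P(R(w)>\tau)-P(R_{\rm TV}>\tau)$, is at least as large at $w'$ as at $w$, for every $\tau$.*

*Proof.* Part (a) is Theorem 2 for the compact set $\mathcal V_\delta$. For part (b), the profile cancels from $y_ky_k^T/\|y_k\|^2$, so the law of $R_{\rm TV}$ does not depend on it. ∎

## 5. EXAMPLES AND LIMITS OF THE RESULTS

**Two-level profiles.** The three profiles simulated in [3] take their high level on half of the samples, with high-to-low ratios $1$, $3$ and $7$. They form a chain in the star order. Their realized risks are therefore stochastically ordered for every $\Sigma$, and they remain so under long-only, gross exposure and norm constraints.

**Stochastic volatility.** Let $w_k=\exp(\gamma h_k)$, where the process $h$ is independent of $Z$ and otherwise arbitrary. The risk is stochastically nondecreasing in the volatility-of-volatility parameter $\gamma\ge0$. Similarly, replacing a profile by $\min(w_k,a)$ or by $w_k+a$, with $a>0$, cannot increase the risk in distribution.

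**Student returns.** Multivariate Student returns with $\nu$ degrees of freedom correspond to $w_k\propto1/g_k$, with $g_k$ independent gamma variables of shape $\nu/2$. For $\nu'<\nu$, the quantile map $\Psi$ from shape $\nu/2$ to shape $\nu'/2$ is convex [17]. Since $\Psi(0)=0$, the ratio $\Psi(g)/g$ is nondecreasing. The coupled profiles $(1/g_k)$ and $(1/\Psi(g_k))$ therefore satisfy (7). Fewer degrees of freedom give stochastically larger $R$ under every constraint satisfying (A2).

**Majorization also misranks the mean.** Consider the budget-only case with $4\le M<N$, and the profiles (6). Theorem 1 and Jensen's inequality give $ER(w)\to\infty$ as $L\to\infty$.

By Theorem 2, $R(w')$ is stochastically at most its limit as $\eta\downarrow0$. The limiting portfolio is the equally weighted fit to the other $N-1$ samples, subject to $z_1^Tq=0$. This extra constraint multiplies the optimal risk by a factor with mean $1+1/(M-3)$. Fitting the remaining $M-2$ coefficients multiplies it by a factor with conditional mean $1+(M-2)/(N-M)$. Hence
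$$
ER(w')\le\frac{(M-2)(N-2)}{(M-3)(N-M)}\,R_* .
$$
For $M=100$ and $N=200$, this is below $2.001R_*$, against $1.99R_*$ for constant volatility. The more concentrated profile costs almost nothing, while the less concentrated one has arbitrarily large mean risk.

**A fixed shrinkage parameter is not covered.** Corollary 2(a) fails if $\rho$ is fixed in place of $\delta$. Take $\Sigma=I_M$, $N=2M$, a fixed $\rho\in(0,1)$ and normalized profiles.

For the constant profile, orthogonal invariance shows that the risk divided by $R_*$ converges in probability to $\int f^2d\mu/(\int f\,d\mu)^2>1$. Here $f(x)=((1-\rho)x+\rho)^{-1}$, and $\mu$ is the Marčenko–Pastur law with ratio $1/2$.

For the profile $w'$ in (6), the estimator tends to $(1-\rho)z_1z_1^T+\rho I_M$ as $\eta\downarrow0$. The risk ratio is then at most $1/\sin^2\angle(z_1,\mathbf 1)$, which tends to $1$ in probability as $M\to\infty$. At fixed $\rho$, extreme time variation can thus act as additional shrinkage and lower the risk.

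**Assumption (A1) cannot simply be dropped.** The model in [3] permits non-Gaussian innovations, but Theorem 2 fails for some spherical ones. Take the budget-only case with $M=N=2$. Multiply each Gaussian $z_k$ by $\ell_k^{1/2}$, where the $\ell_k$ are independent of each other and of $Z$, and equal $1$ or $L$ with equal probability. Compare $(\sqrt L,1)\preceq(L,1)$ as $L\to\infty$.

For the first profile, the ratio of the larger effective weight to the smaller always diverges. Hence $R/R_*-1$ tends in law to a ratio $\chi_1^2/\chi_1^2$ of independent variables. For the second profile, the two effective weights are equal with probability $1/4$. On that event the law is the smaller ratio $\chi_1^2/\chi_2^2$, and otherwise the limit is the same as before. For large $L$, the second profile therefore has the smaller value of $P(R>2R_*)$.
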